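# An iterative regularization method of optimal sweep complexity for separable ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Separable ill-posed problems have an operator that is a tensor product of $d$ one-dimensional factors. Their Tikhonov systems do not separate. This paper determines how many one-dimensional products and Tikhonov solves, called sweeps, are needed for order-optimal regularization in exact arithmetic. For every fixed $d$, we construct a method that uses $O(\ln(1/\delta))$ sweeps in total, changes direction $O(\ln\ln(1/\delta))$ times, and stores a bounded number of arrays. With a discrepancy rule, it is order optimal under all Hölder source conditions. For $d\ge2$ and compact factors whose consecutive singular values have bounded ratios, both counts are optimal among algorithms that use sweeps and linear combinations, the second under bounded storage. For a sum of two tensor products, no such algorithm improves on the worst-case order of conjugate gradients. The construction also extends the complexity bound of the two-dimensional ADI method to every fixed polynomial with positive coefficients in commuting positive definite operators.

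**Keywords** Ill-posed problems · Iterative regularization · Kronecker products · Alternating direction methods · Lower bounds

**Mathematics Subject Classification** 65J20 · 65F22 · 65Y20

## 1 Introduction

We consider the equation

$$Ax=y^\delta,\qquad A=A_1\otimes\cdots\otimes A_d, \tag{1.1}$$

where $A_i:X_i\to Y_i$ are bounded linear operators between Hilbert spaces, scaled so that $\|A_i\|\le1$. The exact solution $\widehat x$ and the exact data $y=A\widehat x$ satisfy

$$\|y^\delta-y\|\le\delta,\qquad \widehat x=(A^*A)^su,\quad \|u\|\le\rho, \tag{1.2}$$

with $s>0$ and $0<\delta\le\rho$. We put

$$\theta_\delta=\frac{2}{2s+1}\ln\frac\rho\delta,\qquad E=\rho^{\frac1{2s+1}}\delta^{\frac{2s}{2s+1}}=\delta e^{\theta_\delta/2}=\rho e^{-s\theta_\delta}. \tag{1.3}$$

A method is order optimal if its error is $O(E)$ [2]. Equation (1.1) describes, for instance, images and volumes degraded by a separable blur [4].

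The nonstationary iterated Tikhonov method (NSIT) with geometric parameters is order optimal after $O(L)$ steps, where $L=\ln(\rho/\delta)$ [3]. Rational Krylov variants are analysed in [5]. Bechouat [1] roughly halves the number of steps by an additional factor, which amounts to using the parameters $\alpha_n$ and $\alpha_n^2$ in one step. All these methods solve systems with $A^*A+\alpha I$, and this operator is not a tensor product. In the deblurring examples of [1], the systems are solved through singular value decompositions of the factors. Such decompositions need not exist for noncompact operators, and they replace banded matrices by dense ones. The paper [1] ends by asking for other additional factors and for cheaper steps.

We measure the cost in one-dimensional operations. An *array* is an element of a tensor product whose $i$-th factor is $X_i$ or $Y_i$, these being regarded as distinct spaces. A *sweep* along axis $i$ applies one of

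$$A_i,\qquad A_i^*,\qquad (A_iA_i^*+\alpha I)^{-1},\qquad (A_i^*A_i+\alpha I)^{-1}\qquad(\alpha>0)$$

in the $i$-th factor of an array. A *sweep algorithm* builds its output from $y^\delta$ by sweeps and linear combinations. Its shifts and coefficients may be chosen in any way, for example from norms of earlier arrays. A *pass* is a maximal run of consecutive sweeps along one axis.

Conjugate gradients on the normal equations, stopped by the discrepancy principle, are order optimal after $O((\rho/\delta)^{1/(2s+1)})$ iterations [2, Ch. 7]. For $d=2$, the alternating direction implicit (ADI) method solves one Tikhonov system to accuracy $\varepsilon$ with $O(\ln(1/\alpha)\ln(1/\varepsilon))$ sweeps [7, 8]. Calvetti and Reichel [6] applied ADI to image restoration. Inserting this estimate into NSIT gives a bound no better than $O(L^2)$. For three or more axes, the ADI theory known to us concerns Kronecker sums [7, 9–11]. For products, a sparse-grid sum [12] of one-dimensional regularizers has order $L^{d-1}$ terms.

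For fixed $d$ and $\delta\to0$, we prove the following.

1. One sweep algorithm, which knows neither $s$ nor $\rho$, is order optimal for all $s>0$. It uses $O(L)$ sweeps, $O(\ln L)$ passes and $O(1)$ arrays. Thus the entire computation has the order of cost of a single two-dimensional ADI solve of fixed accuracy.
2. Let $d\ge2$, let the factors be compact, and let two of them have infinitely many singular values with bounded consecutive ratios. Then every order-optimal sweep algorithm needs $\Omega(L)$ sweeps in the worst case, and $\Omega(\ln L)$ passes if its storage is bounded. This holds even when $s$ and $\rho$ are known.
3. For a certain sum of two tensor products, $\Omega((\rho/\delta)^{1/(2s+1)})$ sweeps are needed.
4. For every $d\ge2$, applying a filter that approximates the Tikhonov resolvent with uniform relative error $\varepsilon$ takes $\Theta(\ln(1/\alpha)\ln(1/\varepsilon))$ sweeps.

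The method rests on a new additional factor. It compares a product of $d$ spectral variables with a threshold, one digit of the logarithm at a time. Leading digits need few shifts, so the costs of the digits form a geometric series. The idea of locating a number from inexact residues at successive scales comes from Kitaev's phase estimation [13]. The lower bounds combine the rank estimates familiar from ADI theory [8] with the rank method of communication complexity [14].

Section 2 defines the method, and Section 3 proves the error estimates. Section 4 treats the a-posteriori parameter choice. Section 5 contains the lower bounds, Section 6 gives applications, and Section 7 concludes.

## 2 A directional iteration method

Let $B_i$ and $\widetilde B_i$ denote $A_iA_i^*$ and $A_i^*A_i$ acting along axis $i$. The tuples $B=(B_i)$ and $\widetilde B=(\widetilde B_i)$ consist of commuting self-adjoint operators with spectra in $[0,1]$. Their products are $AA^*$ and $A^*A$. For $\lambda\in[0,1]^d$ write $\Lambda=\lambda_1\cdots\lambda_d$. For continuous $f$, the spectral theorem and (1.2) give

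$$f(B)A=Af(\widetilde B),\qquad \|A^*f(B)\|\le\sup\Lambda^{1/2}|f|,\qquad \|f(B)y\|\le\rho\sup\Lambda^{s+1/2}|f|. \tag{2.1}$$

For an integer $T\ge1$, we take $T$ iterated Tikhonov steps with $\alpha=Te^{-T}$ along each axis. That is, we define

$$q(z)=\sum_{j=0}^{T-1}\frac{\alpha^j}{(z+\alpha)^{j+1}},\qquad R_T=A^*\prod_{i=1}^dq(B_i),\qquad Q(\lambda)=\prod_{i=1}^d\lambda_iq(\lambda_i).$$

Then $AR_T=Q(B)$. Either $R_T$ or $AR_T$ can be applied with at most $d(T+2)$ sweeps in $d$ passes.

The operator $R_T$ inverts $A$ wherever every $\lambda_i$ is large compared with $\alpha$. This includes points where $\Lambda$ is far smaller than $\alpha$, so $R_T$ amplifies the noise too much. We therefore take

$$x^\delta=R_T\Phi(B)y^\delta, \tag{2.2}$$

where the additional factor $\Phi$ removes the components with small $\Lambda$.

We construct $\Phi$ in a slightly more general form, which is needed in Section 6. Let $T\ge1$ be real, let $w\in\mathbb Z^d\setminus\{0\}$, and put

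$$D=\sum_i|w_i|,\qquad t_i=-\ln\lambda_i\in[0,\infty],\qquad \ell(\lambda)=\sum_iw_i\min\{t_i,T\}.$$

In (2.2) we always use $w=(1,\dots,1)$. In that case $D=d$ and $\Lambda\le e^{-\ell}$.

The range of $\ell$ is an interval $I_0$ of length $DT$. A *chain* is a sequence of closed intervals $I_k=[a_k,b_k]$ in which $I_{k+1}$ is the left or the right three quarters of $I_k$. Let $c_k$ be the midpoint of $I_k$ and $\Delta_k=(3/4)^kDT$ its length. The chain ends at the first index $K$ with $\Delta_K<1$.

For each level $0\le k<K$, put $h_k=\Delta_k/(8D)$. Let $n_k$ be the least positive odd integer with

$$D\cosh(h_k/2)^{-n_k}\le\exp(-\Delta_k^{3/2}). \tag{2.3}$$

Using the majority polynomial $\beta_n(p)=\sum_{m>n/2}\binom nmp^m(1-p)^{n-m}$, define

$$H_{k,j}(z)=\beta_{n_k}\!\left(\frac{e^{-jh_k}}{z+e^{-jh_k}}\right),\qquad 1\le j\le T/h_k.$$

Set $H_{k,0}=1$, and $H_{k,j}=0$ for $j>T/h_k$. Let $p_{k,j}=H_{k,j}-H_{k,j+1}$ and $M=24D$. For each residue $r$ modulo $M$, put

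$$\pi_{k,r}(\lambda)=\sum_{\substack{j\in\mathbb N_0^d\\ w\cdot j\equiv r\ (\mathrm{mod}\ M)}}\ \prod_{i=1}^dp_{k,j_i}(\lambda_i). \tag{2.4}$$

Let $v_{k,r}$ be the unique point of $[c_k-\frac32\Delta_k,c_k+\frac32\Delta_k)$ congruent to $rh_k$ modulo $Mh_k=3\Delta_k$. Starting from $V_0=0$ and $U_0=1$, the iteration is

$$\begin{aligned}
\Phi_k&=V_k+U_k\sum_{r:\ v_{k,r}\le c_k}\pi_{k,r},\\
V_{k+1}&=V_k+U_k\sum_{r:\ v_{k,r}<a_{k+1}-\Delta_k/4}\pi_{k,r},\\
U_{k+1}&=U_k\sum_{r:\ \operatorname{dist}(v_{k,r},I_{k+1})\le\Delta_k/4}\pi_{k,r}.
\end{aligned} \tag{2.5}$$

Here $V_k$ represents the components already kept, and $U_k$ those still undecided.

**Lemma 2.1** *The arrays $\Phi_k(B)y^\delta$, $0\le k<K$, can be computed successively with a total of $O(D^6T)$ sweeps, $O(D\ln(2DT))$ passes and $O(D)$ stored arrays. The constants are absolute. The interval $I_{k+1}$ may be chosen after $\Phi_k(B)y^\delta$ has been computed.*

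*Proof* We store $V_k(B)y^\delta$ and $U_k(B)y^\delta$. At level $k$, start with $f_0=U_k(B)y^\delta$ and $f_r=0$ for the other residues. For each axis with $w_i\ne0$, perform the simultaneous update

$$f_r\leftarrow\sum_jp_{k,j}(B_i)f_{r-w_ij}.$$

The other axes can be skipped because $\sum_jp_{k,j}=1$. The result is $f_r=\pi_{k,r}(B)U_k(B)y^\delta$. All three lines of (2.5) are now linear combinations of stored arrays, and the first does not involve $I_{k+1}$.

Each update is one pass. It requires the arrays $H_{k,j}(B_i)f_r$, each of which costs $n_k$ sweeps by Horner's rule. They can be accumulated one at a time, so $2M+O(1)$ arrays suffice.

We have $\ln\cosh x\ge\frac13\min\{x,x^2\}$ for $x\ge0$, and $\Delta_k\ge1$. Hence $\ln\cosh(h_k/2)\ge\Delta_k/(768D^2)$, and (2.3) gives $n_k=O(D^3\Delta_k^{1/2})$. Level $k$ therefore costs at most

$$D\cdot M\cdot\frac{8DT}{\Delta_k}\cdot n_k=O(D^6T\Delta_k^{-1/2})$$

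sweeps. These bounds form a geometric series with sum $O(D^6T)$. Finally, $K=O(\ln(2DT))$. □

## 3 Error estimate

We begin with the separable part of (2.2).

**Lemma 3.1** *Let $w=(1,\dots,1)$ and $0<\mu\le T$. Then*

$$0\le Q\le1,\qquad \Lambda\prod_iq(\lambda_i)^2\le e^{\ell},\qquad \Lambda^\mu(1-Q)\le d\,e^{-\mu T/2}.$$

*Proof* We have $zq(z)=1-(\alpha/(z+\alpha))^T\in[0,1]$ and $q(z)\le T/\alpha=e^T$. Thus $zq(z)^2\le\min\{1/z,e^T\}$, which gives the first two claims. Since $\Lambda\le\lambda_i$,

$$\Lambda^\mu(1-Q)\le\sum_i\lambda_i^\mu\Big(\frac{\alpha}{\lambda_i+\alpha}\Big)^T\le d\alpha^\mu.$$

It remains to note that $\alpha=Te^{-T}\le e^{-T/2}$. □

The method is deterministic, but its filters are conveniently read as probabilities.

**Lemma 3.2** *For fixed $\lambda$ and $k<K$, there is an integer random variable $Z_k$ such that*

$$\pi_{k,r}(\lambda)=\mathbb P(Z_k\equiv r\bmod M),\qquad \mathbb P\big(|h_kZ_k-\ell|\ge\Delta_k/4\big)\le\exp(-\Delta_k^{3/2}).$$

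*Proof* Write $h=h_k$ and $n=n_k$. Let $\xi_1,\dots,\xi_d$ be independent, each the median of $n$ independent logistic variables. A logistic variable exceeds $x$ with probability $1/(1+e^x)$. Therefore

$$\mathbb P(t_i+\xi_i\ge jh)=H_{k,j}(\lambda_i),\qquad 1\le j\le T/h.$$

Let $J_i$ count the indices $j$ in this range with $t_i+\xi_i\ge jh$. Then $\mathbb P(J_i=j)=p_{k,j}(\lambda_i)$. By (2.4), $Z_k=\sum_iw_iJ_i$ has the first property.

For $p=1/(1+e^h)\le1/2$, symmetry gives

$$\mathbb P(|\xi_i|>h)=2\beta_n(p)\le2^n\big(p(1-p)\big)^{n/2}=\cosh(h/2)^{-n}.$$

The number $hJ_i$ is obtained by projecting $t_i+\xi_i$ onto $[0,T]$ and rounding down to a multiple of $h$. Thus $|\xi_i|\le h$ implies $|hJ_i-\min\{t_i,T\}|<2h$. If this holds for every $i$ with $w_i\ne0$, then $|hZ_k-\ell|<2Dh=\Delta_k/4$. There are at most $D$ such indices, so (2.3) completes the proof. □

The next theorem is the central estimate. For $\mu>0$, put

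$$C_\mu=3\sup_{\omega\ge0}\exp\big(\mu\omega-(\omega/2)^{3/2}\big)\in[3,\infty).$$

**Theorem 3.3** *For every chain, every $k<K$ and every $\mu>0$, we have $0\le\Phi_k\le1$ and*

$$\Phi_k\le C_\mu e^{\mu(c_k+\Delta_k/4-\ell)},\qquad 1-\Phi_k\le C_\mu e^{\mu(\ell-c_k+\Delta_k/4)}\qquad\text{on }[0,1]^d. \tag{3.1}$$

*Proof* Fix the chain and $\lambda$, and take the variables $Z_j$ independent. Let $v_j=v_{j,r}$, where $r$ is the residue of $Z_j$. Consider the following experiment. At the levels $j=0,\dots,k-1$:

- stop with the answer "low" if $v_j<a_{j+1}-\Delta_j/4$;
- stop with the answer "high" if $v_j>b_{j+1}+\Delta_j/4$;
- otherwise continue.

If level $k$ is reached, answer "low" if $v_k\le c_k$ and "high" otherwise. By (2.5), $\Phi_k(\lambda)$ is the probability of the answer "low". In particular it lies in $[0,1]$.

Call level $j$ *good* if $|h_jZ_j-\ell|<\Delta_j/4$. We claim that, if level $j$ is reached and all earlier levels are good, then

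$$\operatorname{dist}(\ell,I_j)\le\tfrac23\Delta_j. \tag{3.2}$$

This is clear for $j=0$. If (3.2) holds and level $j$ is good, then

$$|h_jZ_j-c_j|<\big(\tfrac14+\tfrac23+\tfrac12\big)\Delta_j<\tfrac32\Delta_j.$$

Hence $v_j=h_jZ_j$, and so $|v_j-\ell|<\Delta_j/4$. If the experiment continues, then $\operatorname{dist}(\ell,I_{j+1})<\Delta_j/2=\frac23\Delta_{j+1}$. This proves the claim.

The same argument shows that an answer given at a level $j<k$ is correct when the levels $0,\dots,j$ are good. Indeed, "low" implies $\ell<a_{j+1}\le c_k$, and "high" implies $\ell>b_{j+1}\ge c_k$.

Now let $\omega=|\ell-c_k|\ge\Delta_k/4$. Let $j\le k$ be the largest index with $\Delta_j\ge\omega/2$. It exists because $\omega\le\Delta_0$. Suppose that the levels $0,\dots,j$ are good.

If $j<k$, then level $j+1$ is not reached, since otherwise (3.2) would give $\omega\le\frac53\Delta_{j+1}<\omega$. If $j=k$ and level $k$ is reached, then $|v_k-\ell|<\Delta_k/4\le\omega$, so $v_k$ and $\ell$ lie on the same side of $c_k$. In either case, the answer is "low" exactly when $\ell<c_k$.

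Since $(4/3)^{3/2}>3/2$ and $\Delta_j\ge1$, we have $\Delta_i^{3/2}\ge\Delta_j^{3/2}+(j-i)/2$ for $i\le j$. Lemma 3.2 now yields

$$\big|\Phi_k-\mathbf 1_{\{\ell<c_k\}}\big|\le\sum_{i\le j}e^{-\Delta_i^{3/2}}\le3e^{-(\omega/2)^{3/2}}\le C_\mu e^{-\mu\omega}.$$

This proves each inequality in (3.1) where its exponent is nonpositive. Elsewhere its right-hand side exceeds one. □

**Corollary 3.4** *For every $\theta\in\mathbb R$ there is a filter $0\le\Phi^\theta\le1$, applicable at the cost stated in Lemma 2.1, such that for all $\mu>0$*

$$\Phi^\theta\le C_\mu e^{\mu(\theta+1-\ell)},\qquad 1-\Phi^\theta\le C_\mu e^{\mu(\ell-\theta+1)}.$$

*Proof* If $\theta$ lies to the left or to the right of $I_0$, take the constant $0$ or $1$, respectively. Otherwise choose a chain whose intervals all contain $\theta$, and take $\Phi_{K-1}$. Since $\Delta_{K-1}<4/3$, we have $|c_{K-1}-\theta|+\Delta_{K-1}/4<1$. □

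**Theorem 3.5** *Assume (1.2), and let $T=\lceil2\theta_\delta+s+(2/s)\ln d\rceil$. Then (2.2) with $\Phi=\Phi^{\theta_\delta}$ satisfies*

$$\|\widehat x-x^\delta\|\le\big(1+e^sC_s+e^{1/2}C_{1/2}\big)E.$$

*Proof* By (2.1),

$$\widehat x-x^\delta=(1-Q\Phi)(\widetilde B)\widehat x+R_T\Phi(B)(y-y^\delta). \tag{3.3}$$

We have $0\le1-Q\Phi\le(1-Q)+(1-\Phi)$ and $\Lambda\le e^{-\ell}$. Lemma 3.1 and Corollary 3.4 bound the norm of the first term by

$$\rho\big(de^{-sT/2}+C_se^{s(1-\theta_\delta)}\big)\le(1+e^sC_s)E.$$

They also give $\|R_T\Phi(B)\|\le\sup e^{\ell/2}\Phi\le C_{1/2}e^{(\theta_\delta+1)/2}$. The result follows from (1.3). □

## 4 A-posteriori regularization parameter choice

Theorem 3.3 holds for every chain, so the chain may be selected from the data while (2.5) is running. The search for the threshold then needs no further sweeps.

**Algorithm 4.1** *Input: $y^\delta$, $\delta$ and $\tau>1$.*

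1. *Take the first $T\in\{1,2,4,\dots\}$ with $\|y^\delta-AR_Ty^\delta\|\le\tau\delta$.*
2. *Set $I_0=[0,dT]$ and $z=y^\delta$. For $k=0,\dots,K-1$, compute $z_k=\Phi_k(B)y^\delta$.*
   - *If $\|y^\delta-z_k\|\le\tau\delta$, set $z=z_k$ and $I_{k+1}=[a_k,c_k+\Delta_k/4]$.*
   - *Otherwise set $I_{k+1}=[c_k-\Delta_k/4,b_k]$.*
3. *Return $x^\delta=R_Tz$.*

**Theorem 4.2** *Under (1.2), step 1 stops with $T\le2T_*$, where*

$$T_*=\max\Big\{1,\ s+\tfrac12,\ 2\theta_\delta+4\ln\max\Big(1,\frac d{\tau-1}\Big)\Big\}.$$

*The whole algorithm uses $O(d^6T_*)$ sweeps, $O(d\ln(2dT_*))$ passes and $O(d)$ arrays, with absolute constants.*

*Proof* Put $\mu=s+1/2$, so that $\rho e^{-\mu\theta_\delta}=\delta$. For $T\ge T_*$, Lemma 3.1 and (2.1) give

$$\|(1-Q)(B)y^\delta\|\le\delta+\rho de^{-\mu T/2}\le\tau\delta.$$

Thus step 1 stops with $T\le2T_*$. Since $T$ doubles, steps 1 and 3 take $O(dT_*)$ sweeps in $O(d\ln(2T_*))$ passes. Lemma 2.1 covers step 2. □

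At termination, $z=\Phi(B)y^\delta$. Here $\Phi=\Phi_k$ for the last level at which the test in step 2 succeeded, and $\Phi=1$ if it never succeeded.

**Lemma 4.3** *Under (1.2), $\delta\|R_T\Phi(B)\|\le CE$, where $C$ depends only on $s$ and $\tau$.*

*Proof* Write $I_K=[a,b]$. The right endpoint moves only when the test succeeds. Hence either $\Phi=\Phi_k$ and $b=c_k+\Delta_k/4$, or $\Phi=1$ and $b=dT\ge\ell$. In both cases $\Phi\le C_{1/2}e^{(b-\ell)/2}$. Since $b<a+1$, Lemma 3.1 gives

$$\|R_T\Phi(B)\|\le C_{1/2}e^{(a+1)/2}. \tag{4.1}$$

If the test never failed, then $a=0\le\theta_\delta$. Otherwise $a=c_j-\Delta_j/4$, where $j$ is the last level at which it failed. With $\mu=s+1/2$, (2.1) and (3.1) give

$$(\tau-1)\delta<\|(1-\Phi_j)(B)y\|\le\rho C_\mu e^{-\mu a}. \tag{4.2}$$

Therefore $a\le\theta_\delta+\mu^{-1}\ln(C_\mu/(\tau-1))$. In both cases, (4.1) and (1.3) give the claim. □

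**Theorem 4.4** *For every $s>0$, under (1.2), the output of Algorithm 4.1 satisfies*

$$\|\widehat x-x^\delta\|\le C\rho^{\frac1{2s+1}}\delta^{\frac{2s}{2s+1}}.$$

*The constant $C$ depends only on $s$ and $\tau$. In particular, it is independent of $d$ and of the factors $A_i$.*

*Proof* Let $f=1-Q\Phi=(1-Q)+Q(1-\Phi)$, so that $0\le f\le1$. The tests in steps 1 and 2 give $\|f(B)y^\delta\|\le2\tau\delta$. The first term of (3.3) is $e_0=(A^*A)^sf(\widetilde B)u$. It satisfies

$$\|f(\widetilde B)u\|\le\rho,\qquad \|Ae_0\|=\|f(B)y\|\le(2\tau+1)\delta.$$

The interpolation inequality [2, (2.49)] now gives

$$\|e_0\|\le\rho^{\frac1{2s+1}}\big((2\tau+1)\delta\big)^{\frac{2s}{2s+1}}.$$

Lemma 4.3 bounds the second term of (3.3). □

## 5 Lower bounds

For $d=1$, with $s$ and $\rho$ known, $\lceil s\rceil$ iterated Tikhonov steps are order optimal. We show that for $d\ge2$ the counts of Theorem 4.2 cannot be improved in order.

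The *rank* of an array is the least number of terms in a representation $\sum_jf_j\otimes g_j$, with $f_j$ in the first factor and $g_j$ in the product of the others.

**Lemma 5.1** *Let $y^\delta=y_1\otimes\cdots\otimes y_d$, and let $x$ be the output of a sweep algorithm.*

*(a) If the algorithm makes $m$ sweeps along the first axis, then $\operatorname{rank}x\le m+1$.*

*(b) If it makes $p$ passes and stores at most $W$ arrays, then $\operatorname{rank}x\le W^p$. This remains true if a pass may apply arbitrary bounded linear operators along its axis.*

*Proof* (a) Put $S=A_1A_1^*$. Let $\chi(z)$ be the product of the factors $z+\alpha$ over all solves along the first axis, and set

$$\mathcal V=\{P(S)\chi(S)^{-1}y_1:\deg P\le m\}.$$

By induction, every array has a representation whose first factors all lie in $\mathcal V$ or all lie in $A_1^*\mathcal V$. Indeed, a sweep along the first axis raises the required numerator degree by at most one, and the other operations preserve these spaces. Both spaces have dimension at most $m+1$.

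(b) An operator acting along one axis does not increase the rank. Every array formed during a pass, or before the next one starts, is a sum of at most $W$ such operators applied to the arrays stored at the start of the pass. So each pass multiplies the largest rank by at most $W$. □

**Theorem 5.2** *Let $d\ge2$, and let the $A_i$ be compact with norm one. Assume that the singular values of $A_1$ and of $A_2$ form infinite sequences with $\sigma_{k+1}\ge\gamma\sigma_k$ for some $\gamma\in(0,1)$. Given $s>0$ and $C\ge1$, there is $c>0$ with the following property.*

*For all sufficiently small $\delta/\rho$, there are $\widehat x$ and an elementary tensor $y^\delta$ satisfying (1.2) such that*

$$\|x-\widehat x\|\le CE\quad\Longrightarrow\quad\operatorname{rank}x\ge c\ln(\rho/\delta).$$

*Consequently, a sweep algorithm with error at most $CE$ on these data makes at least $c\ln(\rho/\delta)-1$ sweeps. If it stores at most $W\ge2$ arrays, it makes at least $\ln(c\ln(\rho/\delta))/\ln W$ passes.*

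*Proof* Put $\Gamma=2\ln(1/\gamma)$, $\nu=\min\{2s,1\}$, and

$$G=\max\Big\{8\Gamma,\ \frac4\nu\ln(8C^2+2)\Big\},\qquad n=\Big\lfloor\frac{\theta_\delta}G-\frac12\Big\rfloor.$$

For each of $A_1$ and $A_2$, every closed subinterval of $[0,\infty)$ of length $\Gamma$ contains a number $-2\ln\sigma_k$. We can therefore choose singular values $e^{-t_j/2}$ of $A_1$ and $e^{-t_k'/2}$ of $A_2$, for $1\le j,k\le n$, with

$$0\le t_j-jG\le\Gamma,\qquad 0\le t_k'-\theta_\delta+(k+\tfrac12)G\le\Gamma.$$

Since $2\Gamma\le G/4$, the numbers $\omega_{jk}=t_j+t_k'-\theta_\delta$ are negative for $j\le k$ and positive for $j>k$. In both cases

$$|\omega_{jk}|\ge(|j-k|+1)G/4. \tag{5.1}$$

Let $e_{jk}$ be the tensor product of the two corresponding right singular vectors and of leading right singular vectors of $A_3,\dots,A_d$. These are orthonormal eigenvectors of $A^*A$ with eigenvalues $e^{-\theta_\delta-\omega_{jk}}$. Define

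$$\eta^2=\frac{E^2(e^{\nu G/4}-1)}n,\qquad \widehat x=\eta\sum_{j\le k}e_{jk},\qquad y^\delta=\eta\sum_{j,k}Ae_{jk}.$$

The last sum factorizes, so $y^\delta$ is an elementary tensor. By (5.1), the sum of $e^{-\nu|\omega_{jk}|}$ over either $j\le k$ or $j>k$ is at most $n/(e^{\nu G/4}-1)$. With (1.3), this gives

$$\|u\|^2=\eta^2e^{2s\theta_\delta}\sum_{j\le k}e^{-2s|\omega_{jk}|}\le\rho^2,\qquad \|y^\delta-y\|^2=\eta^2e^{-\theta_\delta}\sum_{j>k}e^{-|\omega_{jk}|}\le\delta^2.$$

Thus (1.2) holds.

The coefficient matrix of $\widehat x/\eta$ is the upper triangular matrix of ones. Its inverse is bidiagonal with norm at most $2$, so all its singular values are at least $1/2$. If $\operatorname{rank}x\le n/2$, then the matrix $(\langle x,e_{jk}\rangle)$ also has rank at most $n/2$. The Eckart–Young theorem gives

$$\|x-\widehat x\|^2\ge\frac{\eta^2n}8=\frac{e^{\nu G/4}-1}{8}E^2>C^2E^2.$$

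Hence an error of at most $CE$ forces $\operatorname{rank}x>n/2$, and $n$ has order $\ln(\rho/\delta)$. Lemma 5.1 gives the remaining claims. □

Sums of a few tensor products are a common model for nonseparable blur [15]. The logarithmic bound can fail already for two terms.

**Theorem 5.3** *Let $S$ be the diagonal operator on $\ell^2(\mathbb Q\cap[0,1])$ with $Se_a=ae_a$, and let $A=S\otimes I-I\otimes S$. Allow as sweeps the products with $S$ and the solves with $S+\alpha I$ or $S^2+\alpha I$ along either axis. Given $s>0$ and $C\ge1$, there is $c>0$ such that, for all sufficiently small $\delta/\rho$, some data satisfying (1.2) require at least $c(\rho/\delta)^{1/(2s+1)}$ sweeps to reach the error $CE$.*

*Proof* Put $n=\lfloor\frac12(3C)^{-1/(2s)}(\rho/\delta)^{1/(2s+1)}\rfloor$, so that $\rho(2n)^{-2s}\ge3CE$. The matrix $H=((j-k+\frac12)^{-1})_{j,k=1}^n$ is a section of the Laurent operator with symbol $\mathrm i\pi e^{-\mathrm i\varphi/2}$, $0<\varphi<2\pi$. Thus $\|H\|\le\pi$. Its diagonal entries equal $2$, so $4n\le\|H\|_F^2\le\pi^2n$. Define

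$$\eta=\frac{\rho(2n)^{-2s}}{\pi\sqrt n},\qquad \widehat x=\eta\sum_{j,k}H_{jk}\,e_{j/n}\otimes e_{(k-1/2)/n},\qquad y^\delta=A\widehat x.$$

The eigenvalues of $A$ involved here are $(j-k+\frac12)/n$, of modulus at least $1/(2n)$. Hence (1.2) holds. All $n^2$ coefficients of $y^\delta$ equal $\eta/n$, so $y^\delta$ is an elementary tensor.

If $\operatorname{rank}x\le n/5$, the Eckart–Young theorem gives

$$\|x-\widehat x\|\ge\eta\sqrt{4n-\pi^2n/5}\ge\frac{\sqrt2}{\pi}\rho(2n)^{-2s}>CE.$$

The argument of Lemma 5.1(a), with the degree now rising by at most two per sweep, bounds the rank after $m$ sweeps by $2m+1$. Therefore $2m+1>n/5$. □

This matches the iteration bound for conjugate gradients quoted in Section 1. For sums of two tensor products, one-dimensional solves thus give no gain in worst-case order.

## 6 Applications

### 6.1 Positive polynomial systems and Tikhonov systems

The classical ADI method solves a system with $S_1+S_2$ in $O(\ln\kappa\,\ln(1/\varepsilon))$ sweeps and as many passes. The next theorem extends the sweep count to all polynomials with positive coefficients, and it needs fewer passes. Here a sweep is a product with one $S_i$ or a solve with $S_i+\alpha I$, $\alpha\ge0$.

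**Theorem 6.1** *Let $P=P_1+\dots+P_J$, where $P_j(\lambda)=\gamma_j\lambda^{\nu_j}$, with $\gamma_j>0$ and distinct exponents $\nu_j\in\mathbb N_0^d$. For $\kappa\ge3$ and $0<\varepsilon\le1/2$, there is a rational function $g$ with $|1-Pg|\le\varepsilon$ on $[1/\kappa,1]^d$ and the following property. For commuting self-adjoint operators $S_i$ with spectra in $[1/\kappa,1]$, the operator $g(S_1,\dots,S_d)$ can be applied with*

$$O(\ln\kappa\,\ln(1/\varepsilon))\text{ sweeps},\qquad O(\ln\ln\kappa\,\ln(1/\varepsilon))\text{ passes},\qquad O(1)\text{ arrays}.$$

*The constants depend only on the exponents.*

*Proof* Take $T=\ln\kappa$. For $j\ne k$ and $w=\nu_j-\nu_k$, we have $\ln(P_k/P_j)=\ell-\ln(\gamma_j/\gamma_k)$ on $[1/\kappa,1]^d$. Apply Corollary 3.4 with $\mu=1$ and $\theta=\ln(\gamma_j/\gamma_k)+1+\ln(2C_1)$. This gives filters $0\le\Psi_{jk}\le1$ with

$$\Psi_{jk}\le C_*\frac{P_j}{P_k},\qquad 1-\Psi_{jk}\le\frac{P_k}{2P_j},\qquad C_*=2e^2C_1^2.$$

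Put

$$F=\sum_jP_j^{-1}\prod_{k\ne j}\Psi_{jk}.$$

At a given point, let $P_*$ be a largest term of $P$. Every summand of $F$ is at most $C_*/P_*$, and the summand belonging to $P_*$ is at least $2^{1-J}/P_*$. Since $P_*\le P\le JP_*$,

$$2^{1-J}\le PF\le J^2C_*. \tag{6.1}$$

By Lemma 2.1, applying $F$ takes $O(\ln\kappa)$ sweeps, $O(\ln\ln\kappa)$ passes and $O(1)$ arrays. By (6.1), the Richardson iteration

$$g_0=0,\qquad g_{n+1}=g_n+(J^2C_*)^{-1}F(1-Pg_n)$$

reduces $|1-Pg_n|$ by a fixed factor at each step. So $O(\ln(1/\varepsilon))$ steps suffice. □

This determines the sweep cost of the resolvents that occur in NSIT and in the scheme of [1].

**Theorem 6.2** *Fix $d\ge2$, and let $0<\alpha,\varepsilon\le1/2$. There is a filter $g$ with*

$$|1-(\Lambda+\alpha)g|\le\varepsilon\quad\text{on }[0,1]^d \tag{6.2}$$

*such that $g(B)$ can be applied with $O(\ln(1/\alpha)\ln(1/\varepsilon))$ sweeps. Conversely, any fixed sequence of sweeps and linear combinations whose filter satisfies (6.2) contains at least $\pi^{-2}\ln(1/\alpha)\ln(1/\varepsilon)-2$ sweeps along each axis.*

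*Proof* The numbers $\lambda_i'=(\lambda_i+\alpha)/(1+\alpha)$ lie in $[\alpha/(1+\alpha),1]$ and satisfy $0\le\lambda_i'-\lambda_i\le\alpha$. Hence

$$\Lambda+\alpha\le\lambda_1'\cdots\lambda_d'+\alpha\le(d+1)(\Lambda+\alpha).$$

Take $F$ from (6.1) for the polynomial $\lambda_1'\cdots\lambda_d'+\alpha$. Then $(\Lambda+\alpha)F$ lies between two positive constants, and Richardson's iteration gives the upper bound.

For the converse, suppose that $m$ sweeps are made along the first axis, and put $T=\ln(1/\alpha)$. On $[0,T]^2$ consider the kernels

$$k(a,b)=\frac1{2\cosh((a-b)/2)},\qquad \widetilde k(a,b)=\alpha e^{(b-a)/2}g(e^{-a},\alpha e^b,1,\dots,1),$$

with integral operators $\mathcal K$ and $\widetilde{\mathcal K}$. By (6.2), $|k-\widetilde k|\le\varepsilon k$, so $\|\mathcal K-\widetilde{\mathcal K}\|\le\pi\varepsilon$. The degree count in Lemma 5.1(a) gives $\operatorname{rank}\widetilde{\mathcal K}\le m+1$. Hence $\widetilde{\mathcal K}$ annihilates a unit vector $f$ in the span of $\sin(\pi ja/T)$, $1\le j\le m+2$.

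Extended by zero, $f$ lies in $H^1(\mathbb R)$ and satisfies $\|f'\|\le\pi(m+2)/T$. The convolution kernel $k$ has Fourier transform $\pi/\cosh(\pi\xi)\ge\pi e^{-\pi|\xi|}$. Plancherel's theorem and Jensen's inequality give

$$\pi\varepsilon\ge\langle\mathcal Kf,f\rangle\ge\pi e^{-\pi\|f'\|}\ge\pi e^{-\pi^2(m+2)/T}.$$

This is the stated bound. The other axes are treated in the same way. □

### 6.2 Image deblurring

Consider an image or volume with $N=N_1\cdots N_d$ pixels, where $d\ge2$ is fixed. Let the point spread function be separable, with half-width $1\le b\le\min_iN_i$, and impose zero boundary conditions. Then each $A_i$ is a banded Toeplitz matrix.

A solve along axis $i$ consists of one banded Cholesky factorization, costing $O(N_ib^2)$ operations, and substitutions costing $O(Nb)$. Since $N_ib\le N$, every sweep costs $O(Nb)$ operations. By Theorems 4.2 and 4.4, Algorithm 4.1 gives an order-optimal restoration with

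$$O\big(Nb\,(1+\ln(\rho/\delta))\big)$$

arithmetic operations and a bounded number of work arrays, the parameter choice included. Computing and applying the singular value decompositions of the factors by standard dense algorithms takes order $\sum_iN_i^3+N\sum_iN_i$ operations.

## 7 Conclusion

For tensor products of a fixed number $d\ge2$ of factors, order-optimal regularization by sweep algorithms takes $\Theta(\ln(1/\delta))$ sweeps in the worst case. With bounded storage it takes $\Theta(\ln\ln(1/\delta))$ passes. Algorithm 4.1 attains both bounds without knowing the smoothness of the solution and without assuming compactness. With two tensor product terms, the worst-case count returns to that of conjugate gradients.

The results assume exact arithmetic, and the lower bounds concern sweep algorithms only. The constants of the construction are large, and no numerical experiments are reported. The best dependence on $d$ and a version with practical constants remain open.

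## References

1. Bechouat, T.: A fast iterative regularization method for ill-posed problems. Calcolo **62**, 1 (2025)
2. Engl, H.W., Hanke, M., Neubauer, A.: Regularization of Inverse Problems. Kluwer, Dordrecht (1996)
3. Hanke, M., Groetsch, C.W.: Nonstationary iterated Tikhonov regularization. J. Optim. Theory Appl. **98**, 37–53 (1998)
4. Hansen, P.C., Nagy, J.G., O'Leary, D.P.: Deblurring Images: Matrices, Spectra, and Filtering. SIAM, Philadelphia (2006)
5. Kindermann, S.: Regularization of linear inverse problems by rational Krylov methods. arXiv:2601.10389 (2026)
6. Calvetti, D., Reichel, L.: Application of ADI iterative methods to the restoration of noisy images. SIAM J. Matrix Anal. Appl. **17**, 165–186 (1996)
7. Wachspress, E.: The ADI Model Problem. Springer, New York (2013)
8. Beckermann, B., Townsend, A.: On the singular values of matrices with displacement structure. SIAM J. Matrix Anal. Appl. **38**, 1227–1248 (2017)
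9. Douglas, J.: Alternating direction methods for three space variables. Numer. Math. **4**, 41–63 (1962)
10. Massei, S., Robol, L.: A nested divide-and-conquer method for tensor Sylvester equations with positive definite hierarchically semiseparable coefficients. arXiv:2301.06781 (2023)
11. A parallel factored ADI method for Sylvester tensor equations in the tensor-train format. arXiv:2612.29616 (2026)
12. Smolyak, S.A.: Quadrature and interpolation formulas for tensor products of certain classes of functions. Dokl. Akad. Nauk SSSR **148**, 1042–1045 (1963)
13. Kitaev, A.Yu.: Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026 (1995)
14. Mehlhorn, K., Schmidt, E.M.: Las Vegas is better than determinism in VLSI and distributed computing. In: Proc. 14th ACM Symposium on Theory of Computing, pp. 330–337 (1982)
15. Kamm, J., Nagy, J.G.: Optimal Kronecker product approximation of block Toeplitz matrices. SIAM J. Matrix Anal. Appl. **22**, 155–172 (2000)
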